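# Weight decay makes very deep networks with power activations shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classifier weight decay selects in a very deep network with activation $\max(t,0)^H$, for every $H>1$. The inputs are centred and rescaled, and only the first layer has a bias. As the depth $K$ grows, the least squared norm needed to fit a sample tends to $H^{H/(H-1)}/(H-1)$, whatever the labels are. The data enter through an exponentially small correction, which we compute. It shows that minimum-norm networks converge to the solutions of an explicit problem for networks with *one* hidden layer.

This has two consequences for learning. Targets that a shallow network separates with a margin are learned at a rate independent of depth and width. On the other hand, depth can hurt. For integer $H$, there is a problem in dimension $d$ that the minimum-norm network of depth three learns from $\mathrm{poly}(d)$ examples. Given the same examples, every minimum-norm network of depth at least $C\log d$ has hinge risk at least $0.9$.

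## 1 Introduction

A large neural network can fit its training set in many ways, and weight decay picks the fit whose parameters have small Euclidean norm. For homogeneous networks, minimizers of the weakly regularized logistic loss approach the network of least norm that classifies the sample with margin one (Wei et al., 2019). Unregularized gradient flow approaches KKT points of the same problem (Lyu and Li, 2020). It is therefore a basic question which *function* the minimum-norm network computes.

The answer is known for deep linear networks (Ji and Telgarsky, 2019) and for one hidden layer (Savarese et al., 2019; Chizat and Bach, 2020). For deep nonlinear networks, most of what is known concerns the limit of large depth. With ReLU activations, the weight matrices have small stable rank on average (Timor et al., 2023), and the least squared norm grows linearly in the depth, with a slope that lies between two notions of rank (Jacot, 2023a). For scalar outputs this slope does not distinguish between non-constant functions, and the term that does is known only through bounds (Jacot, 2023b).

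These results need an activation that is homogeneous of degree one. Activations of degree $H>1$, such as the squared ReLU, are used in language models (So et al., 2021) and are the usual differentiable examples in the theory of homogeneous networks. For them, Kuzborskij and Abbasi Yadkori (2025) found how the norm is divided among the layers and bounded a weighted mean of the stable ranks. To our knowledge, neither the function selected at large depth nor its generalization error was known.

### 1.1 Our contributions

We identify the large-depth limit for every $H>1$ and derive its statistical consequences.

**Collapse to one hidden layer.** In Section 3 we show that, as $K\to\infty$, minimum-norm networks converge uniformly to the set of solutions of

$$
\min\ \|v\|^2+\|U\|_F^2\quad\text{subject to}\quad y_iF(x_i)\ge1\ \ \forall i,\qquad F(x)=e^{\langle u,x\rangle}\big(b+v^\top\sigma(U\tilde x)\big).
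\tag{1}
$$

Here $\tilde x=(1,x)$, and the vector $u$ and the scalar $b$ are not penalized. The limiting decision boundary is thus that of a shallow network. All the remaining layers contribute only an offset and a positive factor that reweights the examples. Our approximation error is exponentially small in $K$ and does not depend on the width or the dimension.

**Generalization, and a reverse depth separation.** In Section 4 we show that very deep networks inherit both the strengths and the weaknesses of shallow ones.

- For shallow targets and symmetric input distributions, the error bound is free of depth and width. A Rademacher bound over the relevant norm ball would lose a factor $e^{\Omega(K^2)}$.
- For the Boolean inner product, depth three succeeds with $\mathrm{poly}(d)$ examples. Depth $K$ fails for every sample size between $Cd^2$ and $e^{c\min(K,d)}$.

## 2 Definitions and preliminaries

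Fix a real number $H>1$ and let $\sigma(t)=\max(t,0)^H$, applied coordinatewise. The letters $C,c$ and the notation $O(\cdot)$ stand for positive constants that depend only on $H$. We write $\|\cdot\|$ for the Euclidean norm and put

$$
\nu=\min(H-1,1),\qquad \omega=\nu^2/5,\qquad B=(5/4)^{H/2}.
$$

**Neural networks.** A network of depth $K\ge 2$ and width $m\ge2$ is

$$
f_\theta(x)=W_K\,\sigma\big(W_{K-1}\cdots\sigma(W_1\tilde x)\big),\qquad \tilde x=(1,x)\in\mathbb R^{d+1}.
$$

Here $W_1$ is $m\times(d+1)$, $W_K$ is $1\times m$, and the other matrices are $m\times m$. We let $\|\theta\|^2=\sum_k\|W_k\|_F^2$. The network is homogeneous in $\tilde x$ and in $\theta$, with respective degrees

$$
D=H^{K-1},\qquad Z=\sum_{k=1}^KH^{K-k}.
$$

It is *normalized* if $\|W_k\|_F\le1$ for every $k$. We often use the inequality $\|\sigma(z)\|\le\|z\|^H$.

**Samples.** A sample $S=(x_i,y_i)_{i=1}^n$ has labels in $\{\pm1\}$ and inputs in $\mathbb B=\{x:\|x\|\le1/2\}$. It is *$r$-centred* if both labels occur and the convex hull of the inputs contains the ball of radius $r>0$ about the origin. Any two-class sample whose inputs affinely span $\mathbb R^d$ takes this form after subtracting the mean and rescaling.

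**Margin and norm.** The margin of $f$ is $\min_iy_if(x_i)$. Let $\gamma_K(S)$ be the largest margin of a normalized network. Let $R_K(S)$ be the least value of $\|\theta\|^2$ among networks of margin at least one, and call any minimizer a *minimum-norm network*.

A network with nonzero layers equals $M=\prod_k\|W_k\|_F^{H^{K-k}}$ times a normalized network. Put $p_k=H^{K-k}/Z$ and $\kappa_K=\prod_kp_k^{-p_k}$. The weighted AM–GM inequality gives

$$
\|\theta\|^2\ge\kappa_KM^{2/Z},
\tag{2}
$$

with equality exactly when $\|W_k\|_F^2$ is proportional to $p_k$. This division of the norm, and the use of AM–GM with these weights, appear in Kuzborskij and Abbasi Yadkori (2025). If $\gamma_K>0$, it follows that

$$
R_K=\kappa_K\,\gamma_K^{-2/Z},
\tag{3}
$$

and that every minimum-norm network computes $f/\gamma_K$ for a normalized $f$ of margin $\gamma_K$. Since $\ln\kappa_K$ is the entropy of a truncated geometric distribution,

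$$
\kappa_K\to\kappa:=\frac{H^{H/(H-1)}}{H-1}.
$$

**Shallow networks.** Let

$$
\mathcal S=\big\{x\mapsto v^\top\sigma(U\tilde x):\ v\in\mathbb R^{m-1},\ \|v\|\le1,\ \|U\|_F\le1\big\}.
$$

Every $g\in\mathcal S$ satisfies $|g|\le B$ on $\mathbb B$. The *tilted margin* of a sample is

$$
\mu(S)=\sup_{u\in\mathbb R^d,\ b\in\mathbb R,\ g\in\mathcal S}\ \min_i\ y_i\,e^{\langle u,x_i\rangle}\big(b+g(x_i)\big).
$$

It is positive whenever the inputs are distinct and $m>n$. Indeed, after projecting onto a generic line, $n$ neurons with interlacing thresholds give an invertible triangular system.

## 3 Minimum-norm networks at large depth

Our main result describes all normalized networks whose margin is not much smaller than a scale $A_K$, which does not depend on the data. The results of this section are proved in Appendix B.

**Theorem 1 (Collapse to one hidden layer).** *There are an integer $K_0=K_0(H)$ and numbers $A_K=A_K(H,m)$ with*

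$$
\ln A_K=-\frac{H\ln H}{4}K^2+O(K)
$$

*such that the following holds for all $K\ge K_0$.*

*(i) Let $\tau\ge1/D$ and $r\ge D^{-1/10}$. If a normalized network $f$ has margin at least $\tau A_K$ on an $r$-centred sample, then*

$$
f(x)=A_K\,e^{\langle u,x\rangle}\big(b+g(x)+\varepsilon(x)\big),\qquad \sup_{x\in\mathbb B}|\varepsilon(x)|\le D^{-\omega},
\tag{4}
$$

*for some $g\in\mathcal S$, $|b|\le B$ and $u\in\mathbb R^d$. Moreover, with $L=\ln(3B/\tau)$, we have $\min_i\langle u,x_i\rangle\ge-L$ and $\|u\|\le L/r$.*

*(ii) For all $g\in\mathcal S$, $|b|\le B$ and $\|u\|\le D^{1/8}$, some normalized network satisfies (4).*

The same number $A_K$ appears in both parts. This lets us identify the limit exactly.

**Theorem 2 (The infinite-depth limit).** *Fix $m$ and an $r$-centred sample $S$ with $\mu(S)>0$. As $K\to\infty$, we have $\gamma_K(S)/A_K\to\mu(S)$, and hence*

$$
\ln R_K(S)=\ln\kappa_K+\frac2Z\Big(\ln\frac1{A_K}+\ln\frac1{\mu(S)}+o(1)\Big).
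$$

*In particular, $R_K(S)\to\kappa$. Let $\mathcal F^\star$ be the set of functions $F$ that solve (1) with $m-1$ hidden neurons. Every sequence $f_K$ of minimum-norm networks of depth $K$ satisfies*

$$
\min_{F\in\mathcal F^\star}\ \sup_{x\in\mathbb B}|f_K(x)-F(x)|\to0 .
$$

For the squared ReLU, the cost of fitting any labels thus tends to $4$. The same limit arises from the regularized logistic loss, and the regularization strength does not have to vanish.

**Corollary 1 (Fixed weight decay).** *In the setting of Theorem 2, fix $0<\lambda<2\ln2/(n\kappa)$. Let $\theta_K$ be a global minimizer, over networks of depth $K$, of*

$$
\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_if_\theta(x_i)}\big)+\frac\lambda2\|\theta\|^2 .
$$

*Then the margin $q_K$ of $f_{\theta_K}$ tends to infinity, and $f_{\theta_K}/q_K$ converges to $\mathcal F^\star$ in the same sense.*

**Remark 1.** Informally, the mechanism is as follows. Any loss of norm at layer $k$ is raised to the power $H^{K-k}$, so all but the last few layers must put nearly all their weight on one neuron. A single chain of neurons cannot change sign, and so the label has to travel as a small angular deviation from that chain. Each layer shrinks this deviation by a large factor. Every layer after the first therefore acts on it almost linearly. The factor $e^{\langle u,x\rangle}$ comes from the dominant neuron of the first layer, where a weight $u/D$ costs almost nothing and contributes $(1+\langle u,x\rangle/D)^D$.

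Theorem 2 is the counterpart, for $H>1$, of the large-depth expansion studied by Jacot (2023a,b). There the cost is of order $K$, and the term that selects a scalar function has no known formula. Here the cost is bounded, and the selecting term is given by the shallow problem (1).

## 4 Generalization and reverse depth separation

In this section the sample is drawn i.i.d. The proofs are in Appendix C.

Normalized networks include the constants $\pm1$. The parameter ball of squared radius $R_K$ therefore contains the constants $\pm1/\gamma_K$. In the setting of Theorem 2, its Rademacher complexity is at least $e^{\Omega(K^2)}/\sqrt n$. Theorem 1 gives a much better guarantee.

**Theorem 3 (Shallow targets).** *Suppose that $x$ and $-x$ have the same law on $\mathbb B$. Suppose also that $y\,(b_0+g_0(x))\ge\tau$ almost surely, for some $g_0\in\mathcal S$, $b_0\in\mathbb R$ and $\tau\in(0,1]$. With probability at least $1-\delta$, the following holds for every $K\ge K_0$ such that $D^{-\omega}\le\tau^2/(48B)$ and the sample is $D^{-1/10}$-centred. Every minimum-norm network $f$ of depth $K$ satisfies*

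$$
\Pr\big[yf(x)\le0\big]\le C\,\frac{\tau^{-2}+\sqrt{d+\ln(2/\delta)}}{\sqrt n}.
$$

We now turn to a target that needs two hidden layers. Let $d$ be even and let $x$ be uniform on $\{\pm\frac1{2\sqrt d}\}^d$. Define the bits $\chi_j=\frac12+\sqrt d\,x_j$ and the label

$$
y=(-1)^{s},\qquad s=\sum_{j=1}^{d/2}\chi_j\,\chi_{j+d/2}.
$$

Write $\mathcal L(f)=\mathbb E\max(1-yf(x),0)$ for the hinge risk. The zero function has risk $1$.

**Theorem 4 (Depth hurts).** *Let $H\ge2$ be an integer. There are $C,c>0$ such that, for even $d\ge C$, $n\ge Cd^2$ and any width $m>n$, each of the following holds with probability at least $1-2^{-d}$.*

*(i) Every minimum-norm network of depth $3$ has $\mathcal L(f)\le d^C/\sqrt n$.*

*(ii) If $n\le e^{cd}$, then for every $K\ge C\ln n$ minimum-norm networks of depth $K$ exist, and all of them have $\mathcal L(f)\ge0.9$.*

For norm-controlled ReLU networks, Parkinson et al. (2024) proved that depth three can need exponentially fewer examples than depth two, and that no separation holds in the opposite direction. Theorem 4 shows that with power activations a reverse separation does occur. With polynomially many examples it occurs at logarithmic depth. At depth of order $d$, the failure persists up to exponentially many examples.

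## 5 Conclusions

With an activation of degree greater than one, weight decay turns a very deep network into a shallow one. The limit is explicit. It generalizes on shallow targets, and it loses the advantage that a moderate depth provides.

Our results concern global minimizers, centred and rescaled inputs, and networks whose only bias is in the first layer. We do not know whether gradient methods reach the same limit, or how the limit changes when every layer has a bias.

## A Additional related work

**Representation costs.** Ongie and Parhi (2026) develop function spaces for deep ReLU networks with weight decay, and extend Jacot's Jacobian-rank lower bound to them. Ergen and Pilanci (2021) obtain optimal deep ReLU networks in closed form for special data, such as whitened or rank-one inputs.

**Depth-independent bounds.** Golowich et al. (2018) observed that a deep network with controlled norms has a layer of nearly rank one. They used this to approximate the network by a shallower one followed by a univariate function. Theorem 1 is in the same spirit, but the shallower network has exactly one hidden layer and the rest is identified. Vardi et al. (2022) give width-independent, norm-based bounds for deep networks with power activations.

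**The inner product function.** Its hardness for shallow networks with bounded weights goes back to Hajnal et al. (1993); see also Martens et al. (2013). The last step in the proof of Theorem 4 adapts that correlation argument to allow for the exponential factor.

## B Proofs from Section 3

We first study the part of the network that follows the first hidden layer. We find its largest possible gradient at a zero, and show that it is nearly linear around any zero. We then analyse the first layer.

Let $\mathcal G_0=\{z\mapsto\langle w,z\rangle:\|w\|\le1\}$ on $\mathbb R^m$, and let $\mathcal G_{j+1}$ consist of the maps $G\circ\Phi$ with $G\in\mathcal G_j$. At *step $j$*, the map $\Phi$ and an exponent $\alpha_j$ are as follows:

- for even $j$, $\Phi=\sigma$ and $\alpha_j=H-1$;
- for odd $j$, $\Phi$ is any linear map of Frobenius norm at most one, and $\alpha_j=1$.

Functions in $\mathcal G_j$ are continuously differentiable and positively homogeneous of degree $Q_j=H^{\lceil j/2\rceil}$, and they satisfy $|G(z)|\le\|z\|^{Q_j}$. Normalized networks are exactly the functions $G(\sigma(W_1\tilde x))$ with $G\in\mathcal G_{2K-4}$ and $\|W_1\|_F\le1$.

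Write $J\Phi$ for the Jacobian, and define

$$
a_j=\max\ \|\Phi(z)\|^{Q_j-1}\,\|J\Phi(z)^\top v\|,\qquad \Gamma_j=a_0\cdots a_{j-1},\qquad\Gamma_0=1 .
$$

The maximum is over all maps $\Phi$ allowed at step $j$ and all unit vectors $z,v$ with $v\perp\Phi(z)$. It exists by compactness.

We will need the following observation. Suppose that $\|z\|\le1$ and $\|\sigma(z)\|^2=1-s^2>0$. The largest coordinate $z_{\max}$ is then positive, and $z_{\max}^{2H-2}\ge1-s^2$. By Bernoulli's inequality,

$$
z_{\max}^2\ge(1-s^2)^{1/\nu}\ge1-s^2/\nu .
\tag{5}
$$

### B.1 The largest gradient at a zero

**Lemma 1.** *Let $\Phi$ be allowed at step $j$. Let $z_0,z$ be unit vectors, and put $s=(1-\|\Phi(z_0)\|^2)^{1/2}$ and $\delta=\|z-z_0\|$.*

*(a) Every unit vector $v\perp\Phi(z_0)$ satisfies $\|J\Phi(z_0)^\top v\|\le Cs^{\alpha_j}$. For odd $j$ one can take $C=1$.*

*(b) $\big|\|\Phi(z)\|^2-\|\Phi(z_0)\|^2\big|\le C(s+\delta)\delta$.*

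*(c) $cQ_j^{-\alpha_j/2}\le a_j\le CQ_j^{-\alpha_j/2}$.*

*Proof.* (a) If $\Phi=W$ is linear, then $W^\top v\perp z_0$. Hence $\|W^\top v\|\le\|W(I-z_0z_0^\top)\|_F\le s$.

Now let $\Phi=\sigma$. The Jacobian has operator norm at most $H$, so we may assume that $s^2\le\nu/2$. By (5), after relabelling, $z_0=(t,z')$ with $t\ge2^{-1/2}$ and $\|z'\|\le Cs$. Orthogonality gives $|v_1|t^H\le\|\sigma(z')\|\le Cs^H$. Therefore

$$
\|J\sigma(z_0)^\top v\|\le H|v_1|+H\|z'\|^{H-1}\le Cs^{H-1}.
$$

(b) The function $\|\Phi\|^2$ is twice continuously differentiable. On the unit ball, its gradient and the operator norm of its Hessian are at most $C$. Let $\psi(t)$ be the value of $1-\|\Phi\|^2$ along a great circle through $z_0$ and $z$, parametrized by arc length from $z_0$. Then $\psi\ge0$ and $|\psi''|\le C$ on $\mathbb R$, which implies $|\psi'(0)|\le\sqrt{2C\psi(0)}\le Cs$. The point $z$ is reached at some $|t|\le\pi\delta/2$, and Taylor's formula gives the claim.

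(c) Write $Q=Q_j$. The upper bound follows from (a), because $(1-s^2)^{(Q-1)/2}s^{\alpha_j}\le CQ^{-\alpha_j/2}$ on $[0,1]$.

For the lower bound put $t=(2Q)^{-1/2}$, so that $(1-t^2)^Q\ge1/2$, and use only two coordinates. For odd $j$ take $W=\mathrm{diag}(\sqrt{1-t^2},t)$, $z=e_1$ and $v=e_2$. This gives $a_j\ge t/\sqrt2$. For even $j$ take $z=(\sqrt{1-t^2},t)$, and take $v$ proportional to $(-t^H,(1-t^2)^{H/2})$. The second coordinate of $J\sigma(z)^\top v$ alone gives $a_j\ge Ht^{H-1}(1-t^2)^{HQ/2}\ge ct^{H-1}$. ∎

Set

$$
\Gamma=\Gamma_{2K-4},\qquad A_K=\Gamma\,\Big(\frac{H}{eD}\Big)^{H/2}.
$$

By Lemma 1(c), $\ln(a_{2i}a_{2i+1})=-\frac{H\ln H}{2}\,i+O(1)$. Summing over $i\le K-3$ gives the estimate of $\ln A_K$ in Theorem 1. In the same way, $\Gamma_j\ge e^{-Cj^2}$.

**Lemma 2.** *If $G\in\mathcal G_j$ vanishes at a unit vector $z_0$, then $\nabla G(z_0)\perp z_0$ and $\|\nabla G(z_0)\|\le\Gamma_j$. Conversely, for even $j$ and any orthonormal pair $(z_0,v)$, some $G\in\mathcal G_j$ has $G(z_0)=0$ and $\nabla G(z_0)=\Gamma_jv$.*

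*Proof.* Orthogonality is Euler's identity. The other two claims are clear for $j=0$, and we prove them by induction.

Let $G=G'\circ\Phi$ with $G'\in\mathcal G_j$, and put $\rho=\|\Phi(z_0)\|$. If $\rho=0$, then $\nabla G(z_0)=0$. Indeed, for even $j$ we have $J\sigma(z_0)=0$, and for odd $j$ we have $Q_j>1$ and so $\nabla G'(0)=0$. If $\rho>0$, then $z_0'=\Phi(z_0)/\rho$ is a zero of $G'$, and

$$
\nabla G(z_0)=\rho^{Q_j-1}J\Phi(z_0)^\top\nabla G'(z_0').
\tag{6}
$$

Since $\nabla G'(z_0')\perp\Phi(z_0)$, this vector has norm at most $a_j\Gamma_j=\Gamma_{j+1}$.

For the converse, suppose that it holds for an even $j$, and let $(z,v')$ attain $a_j$. As $a_j>0$, we have $\sigma(z)\ne0$. Take the function $G'\in\mathcal G_j$ provided for the pair $(\sigma(z)/\|\sigma(z)\|,v')$. By (6), $G'\circ\sigma$ vanishes at $z$, and its gradient there is $\Gamma_{j+1}v''$ for a unit vector $v''\perp z$. Choose $\rho\in[0,1]$ to maximize $\rho^{Q_{j+1}-1}\sqrt{1-\rho^2}$, and put

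$$
W=\rho\,zz_0^\top+\sqrt{1-\rho^2}\,v''v^\top .
$$

The maximum is at least $a_{j+1}$ by Lemma 1(a). It is at most $a_{j+1}$ because $(W,z_0,v'')$ is admissible in the definition of $a_{j+1}$. By (6), $G'\circ\sigma\circ W$ is the required function in $\mathcal G_{j+2}$. ∎

### B.2 Linearization around a zero

The gradients in Lemma 2 are as small as $e^{-\Theta(j^2)}$, so an ordinary Taylor bound is not enough. The next lemma shows that the remainder carries the same small factor. Put $r_j=Q_j^{-H/2+\nu/4}$.

**Lemma 3.** *There is $\Lambda=\Lambda(H)$ with the following property. If $G\in\mathcal G_j$, and $z_0,z$ are unit vectors with $G(z_0)=0$ and $\delta=\|z-z_0\|\le r_j$, then*

$$
\big|G(z)-\langle\nabla G(z_0),z-z_0\rangle\big|\le\Lambda\,\Gamma_j\,\delta\,(\delta/r_j)^\nu .
$$

*Proof.* Each step maps the unit ball into itself. On that ball its Jacobian is bounded by $C$ and is $\nu$-Hölder with constant $C$, in operator norm. By the chain rule, the gradient of any $G\in\mathcal G_j$ is bounded by $C^j$ and is $\nu$-Hölder with constant $C^j$ on the unit ball. For any fixed $j_0$, this proves the lemma for $j\le j_0$ once $\Lambda$ is large enough. Below, $j_0$ is taken large in terms of $H$ alone, and $\Lambda\ge1$ is chosen afterwards.

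Let $j\ge j_0$ and $G=G'\circ\Phi$ with $G'\in\mathcal G_j$. Abbreviate $Q=Q_j$, $\alpha=\alpha_j$ and $r=r_j$. Since $r_{j+1}\le r$, it suffices to bound the remainder by $\Lambda\Gamma_{j+1}\delta(\delta/r)^\nu$ for $0<\delta\le r$. Note that

$$
r\le Q^{-1/2-\nu/4},\qquad r^\nu\le Q^{-(H-1)/2}.
\tag{7}
$$

The first inequality uses $\nu\le H-1$. The second is immediate when $H\ge2$, and follows from the first when $H<2$.

Write $\Phi(z)=\Phi(z_0)+J\Phi(z_0)(z-z_0)+E$. We have $E=0$ for a linear step, and $\|E\|\le C\delta^{1+\nu}$ for $\Phi=\sigma$. By (7), in both cases

$$
\|E\|\le CQ^{-\alpha/2}\,\delta\,(\delta/r)^\nu .
\tag{8}
$$

Put $\rho_0=\|\Phi(z_0)\|$, $\rho=\|\Phi(z)\|$ and $s=(1-\rho_0^2)^{1/2}$. We compare $s$ with

$$
s_*=Q^{-1/2+\eta},\qquad\text{where }\eta=\frac{\nu}{8H}.
$$

*Case 1: $s\ge s_*$.* Here $\delta/s\le Q^{-\eta}$. For large $j_0$, Lemma 1(b) gives $\rho_0,\rho\le t:=(1-s_*^2/2)^{1/2}$. By homogeneity, on the ball of radius $t$ both the norm and the Hölder constant of $\nabla G'$ are at most $C^jt^{Q-2}$. Expanding $G'$ around $\Phi(z_0)$, we see that the remainder is at most

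$$
C^{j+1}t^{Q-2}\delta^{1+\nu}\le C^{j+1}\exp(-cQ^{2\eta})\,\delta^{1+\nu}.
$$

Recall that $Q\ge H^{j/2}$ and $\Gamma_{j+1}\ge e^{-Cj^2}$. For large $j_0$ the remainder is therefore at most $\Gamma_{j+1}\delta^{1+\nu}$, which suffices because $r\le1$.

*Case 2: $s<s_*$.* For large $j_0$ we have $\rho_0,\rho\ge1/2$, and the unit vectors $z_0'=\Phi(z_0)/\rho_0$ and $z'=\Phi(z)/\rho$ have positive inner product. Let $P$ be the orthogonal projection onto the complement of $z_0'$. By Lemma 1(a), $PJ\Phi(z_0)$ has operator norm at most $Cs_*^\alpha$. Together with (8), this gives

$$
\delta':=\|z'-z_0'\|\le\sqrt2\,\|Pz'\|\le Cs_*^\alpha\delta\le r .
$$

So the induction hypothesis applies to $G'$ at $z_0'$. Let $w=\nabla G'(z_0')$. By Lemma 2, $w\perp\Phi(z_0)$ and $\|w\|\le\Gamma_j$. Hence

$$
G(z)=\rho^QG'(z')=\rho^{Q-1}\langle w,\Phi(z)\rangle+E',\qquad |E'|\le\Lambda\Gamma_j\,\delta'(\delta'/r)^\nu .
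$$

By (6), the remainder that we must bound equals

$$
(\rho^{Q-1}-\rho_0^{Q-1})\,\langle w,J\Phi(z_0)(z-z_0)\rangle+\rho^{Q-1}\langle w,E\rangle+E' .
$$

Lemma 1(b) gives $|\rho^{Q-1}-\rho_0^{Q-1}|\le CQs_*\delta$, and Lemma 1(c) gives $\Gamma_j\le CQ^{\alpha/2}\Gamma_{j+1}$. Also $\delta\le r(\delta/r)^\nu$. After division by $\Gamma_{j+1}\delta(\delta/r)^\nu$, the three terms are bounded as follows.

- The first is at most $CQ^{1+\alpha/2}s_*^{1+\alpha}r\le CQ^{(1+\alpha)\eta-\nu/4}\le C$, by (7) and $1+\alpha\le2H$.
- The second is at most $C$, by (8).
- The third is at most $C\Lambda Q^{\alpha/2}s_*^{\alpha(1+\nu)}\le C\Lambda Q^{-\alpha\nu/4}$, which is at most $\Lambda/2$ for large $j_0$.

The sum is at most $C+\Lambda/2$. This is at most $\Lambda$ when $\Lambda\ge2C$. ∎

We will use Lemma 3 in the following form. Let $\Delta$ denote a quantity of the form $K^CD^{-\nu^2/4}$. Any $O(\Delta)$ term is at most $D^{-\omega}$ in absolute value once $K\ge K_0$.

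**Lemma 4.** *Let $K\ge K_0$ and $G\in\mathcal G_{2K-4}$. Let $\xi,\xi_0\perp e_1$ have norms $O(K^HD^{-H/2})$, and suppose that $G(e_1+\xi_0)=0$. With $z_0=(e_1+\xi_0)/\|e_1+\xi_0\|$, we have*

$$
G(e_1+\xi)=\langle\nabla G(z_0),\xi-\xi_0\rangle+O(A_K\Delta).
$$

*Proof.* The degree of $G$ is $Q=D/H$. Put $N=\|e_1+\xi\|$ and $z=(e_1+\xi)/N$. Then $\delta=\|z-z_0\|=O(K^HD^{-H/2})$, so $\delta/r_{2K-4}=O(K^HD^{-\nu/4})$, which is less than one. Lemma 3 and the relation $\nabla G(z_0)\perp e_1+\xi_0$ give

$$
G(e_1+\xi)=N^QG(z)=N^{Q-1}\langle\nabla G(z_0),\xi-\xi_0\rangle+N^Q\,O(\Gamma D^{-H/2}\Delta).
$$

Since $N^2=1+\|\xi\|^2$, both powers of $N$ equal $1+O(K^{2H}D^{1-H})$. It remains to use $\|\nabla G(z_0)\|\le\Gamma$ and $\Gamma D^{-H/2}=O(A_K)$. ∎

### B.3 Proof of Theorem 1

**Part (i).** Write $f(x)=G(\sigma(W_1\tilde x))$ and $W_1\tilde x=p+Vx$.

*One neuron dominates the first layer.* For every $i$,

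$$
e^{-CK^2}\le\tau A_K\le|f(x_i)|\le\|\sigma(p+Vx_i)\|^{D/H}\le\|p+Vx_i\|^D .
$$

Hence $\|\sigma(p+Vx_i)\|^2$ and $\|p+Vx_i\|^2$ are both at least $1-CK^2/D$. Choose a probability vector $(q_i)$ with $\sum_iq_ix_i=0$. Then

$$
\sum_iq_i\|p+Vx_i\|^2\le\|p\|^2+\tfrac14\|V\|_F^2\le1-\tfrac34\|V\|_F^2 .
$$

It follows that $\|V\|_F=O(K/\sqrt D)$, and that $\|p+Vx_i\|\le1$ for some $i$. Apply (5) to this vector. After relabelling the neurons, we obtain $\|p-e_1\|=O(K/\sqrt D)$.

Let $(\beta,w)$ be the first row of $W_1$. Let $U$ consist of the other rows, and put $t=\|U\|_F$. We have shown that

$$
t=O(K/\sqrt D),\qquad 0<\beta\le\sqrt{1-t^2},\qquad \phi(x):=\beta+\langle w,x\rangle=1+O(K/\sqrt D)\ \text{ on }\mathbb B .
$$

*The other layers act linearly.* By homogeneity,

$$
f(x)=\phi(x)^D\,G(e_1+\xi(x)),\qquad \xi(x)=\phi(x)^{-H}\big(0,\sigma(U\tilde x)\big).
\tag{9}
$$

Here $\|\xi(x)\|=O(K^HD^{-H/2})$ on $\mathbb B$. Since both labels occur, $f$ changes sign. Hence $t>0$, and $f(x_0)=0$ for some $x_0\in\mathbb B$.

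Apply Lemma 4 with $\xi_0=\xi(x_0)$. Write the last $m-1$ coordinates of $\nabla G(z_0)$ as $\Gamma v$, where $\|v\|\le1$ by Lemma 2. Replacing $\phi^{-H}$ by $1$ changes the result by $O(A_K\Delta)$, so

$$
G(e_1+\xi(x))=\Gamma\,v^\top\big(\sigma(U\tilde x)-\sigma(U\tilde x_0)\big)+O(A_K\Delta).
$$

Define $g(x)=(\Gamma/A_K)\,\beta^D\,v^\top\sigma(U\tilde x)$. We have

$$
\beta^Dt^H\le e^{-Dt^2/2}\,t^H\le\Big(\frac H{eD}\Big)^{H/2}=\frac{A_K}{\Gamma},
$$

and therefore $g\in\mathcal S$. With $b=-g(x_0)$ and $u=Dw/\beta$, equation (9) becomes

$$
f(x)=A_K\Big(1+\frac{\langle u,x\rangle}D\Big)^D\big(b+g(x)+O(\Delta)\big).
\tag{10}
$$

*The vector $u$ is bounded.* The last factor in (10) is at most $3B$ in absolute value, and the middle factor is at most $e^{\langle u,x\rangle}$. The margin assumption thus gives $\tau\le3Be^{\langle u,x_i\rangle}$, that is, $\langle u,x_i\rangle\ge-L$ for all $i$. The same inequality holds on the convex hull of the inputs, so $\|u\|\le L/r\le CKD^{1/10}\le D^{1/8}$. The middle factor in (10) is then $e^{\langle u,x\rangle}(1+O(D^{-3/4}))$, which proves (4).

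**Part (ii).** Write $g(x)=v^\top\sigma(U\tilde x)$. By shrinking $U$ we may assume that $\|v\|=1$. Put

$$
t=\sqrt{H/D},\qquad \beta=\Big(\frac{1-t^2}{1+\|u\|^2/D^2}\Big)^{1/2}.
$$

Let $W_1$ have first row $\beta\,(1,u/D)$ and remaining rows $tU$. Then $\|W_1\|_F\le1$. The function $\phi(x)=\beta(1+\langle u,x\rangle/D)$ satisfies

$$
\phi(x)=1+O(D^{-3/4}),\qquad\phi(x)^D=e^{-H/2}e^{\langle u,x\rangle}\big(1+O(D^{-3/4})\big).
$$

Put $\bar v=(0,v)$, $\xi_0=-bt^H\bar v$ and $N_0=\|e_1+\xi_0\|=1+O(D^{-H})$. The vectors

$$
z_0=(e_1+\xi_0)/N_0,\qquad v_0=(\bar v+bt^He_1)/N_0
$$

are orthonormal. Lemma 2 provides $G\in\mathcal G_{2K-4}$ with $G(z_0)=0$ and $\nabla G(z_0)=\Gamma v_0$. By (9), with $tU$ in place of $U$, and by Lemma 4,

$$
f(x)=\phi(x)^D\Big(\frac{\Gamma t^H}{N_0}\big(\phi(x)^{-H}g(x)+b\big)+O(A_K\Delta)\Big).
$$

Since $e^{-H/2}\Gamma t^H=A_K$, this is (4). ∎

### B.4 Proof of Theorem 2

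Suppose that a triple $(u,b,g)$ has tilted margin $\tau>0$. Then $b+g$ changes sign, so $|b|\le B$. Hence $\tau\le2Be^{\langle u,x_i\rangle}$ for all $i$, which gives $\tau\le2B$ and $\|u\|\le\ln(2B/\tau)/r$. By compactness, $\mu=\mu(S)$ is finite and attained.

By (2) with two layers, minimizing $\|v\|^2+\|U\|_F^2$ in (1) selects the same functions as minimizing $\|v\|\,\|U\|_F^H$. Therefore $\mathcal F^\star$ is the compact set of functions $e^{\langle u,\cdot\rangle}(b+g)/\mu$ with $(u,b,g)$ attaining $\mu$.

Theorem 1(ii), applied to an optimal triple, gives $\liminf_K\gamma_K/A_K\ge\mu$.

Now let $\bar f_K$ be any normalized networks with margins $(1-o(1))\gamma_K$. For large $K$, Theorem 1(i) applies with $\tau=\mu/2$, and the resulting triples lie in a fixed compact set. So every subsequence has a further subsequence along which $\bar f_K/A_K$ converges uniformly on $\mathbb B$ to some $e^{\langle u,\cdot\rangle}(b+g)$ with $g\in\mathcal S$.

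The margin of this limit is at most $\mu$ by definition, and at least $\mu$ by the lower bound above. Hence $\gamma_K/A_K\to\mu$, and $\bar f_K/\gamma_K$ converges to $\mathcal F^\star$. This covers minimum-norm networks. The expansion of $R_K$ follows from (3), and $R_K\to\kappa$ because $K^2/Z\to0$. ∎

### B.5 Proof of Corollary 1

We use a comparison argument as in Wei et al. (2019). Let $\ell(q)=\ln(1+e^{-q})$.

A network of margin $K$ exists with squared norm $K^{2/Z}R_K$, which tends to $\kappa$. The optimal objective is therefore at most $\lambda\kappa/2+o(1)$, and $\lambda\kappa/2<\ell(0)/n$. It follows that $\|\theta_K\|$ is bounded and that $\liminf_K q_K>0$.

Multiplying $\theta_K$ by $2^{1/Z}$ doubles the output. This lowers every loss term and raises the penalty by $o(1)$. By optimality, $\ell(q_K)-\ell(2q_K)\to0$, and so $q_K\to\infty$.

Let $M_K$ be the product $M$ in (2) for $\theta_K$. By (2), some network of no larger norm has margin $M_K\gamma_K$. Hence $\ell(q_K)\le n\,\ell(M_K\gamma_K)$. For $q\ge0$ we have $e^{-q}/2\le\ell(q)\le e^{-q}$, so

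$$
q_K\le M_K\gamma_K\le q_K+\ln(2n).
$$

The normalized networks $f_{\theta_K}/M_K$ thus have margins $(1-o(1))\gamma_K$, and Section B.4 applies to them. ∎

## C Proofs from Section 4

We use two standard uniform convergence bounds. Each holds with probability at least $1-\delta$.

- The empirical and true masses of all halfspaces in $\mathbb R^d$ differ by at most $C\sqrt{(d+\ln(2/\delta))/n}$.
- Let a class of functions be bounded by $C$ and have Rademacher complexity at most $C/\sqrt n$. Let $\psi$ be a fixed $\Lambda$-Lipschitz function. Uniformly over the class, the empirical and true means of $\psi(yf(x))$ differ by at most $C\Lambda\sqrt{\ln(2/\delta)/n}$.

The second bound applies to normalized networks of depth at most three, and so also to $\{b+g:|b|\le B,\ g\in\mathcal S\}$. This follows from the peeling argument of Neyshabur et al. (2015). Let $\epsilon_i$ be independent random signs. If $\|W\|_F\le1$, its rows satisfy $\sum_j\|W_j\|^{2H}\le1$, so for any vectors $h_i$,

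$$
\Big\|\sum_i\epsilon_i\sigma(Wh_i)\Big\|\le\sup_{\|w\|\le1}\Big|\sum_i\epsilon_i\sigma(\langle w,h_i\rangle)\Big|.
$$

At depth at most three, all pre-activations are bounded by $C$. The contraction inequality therefore removes each $\sigma$ at the cost of a factor $C$. What remains is $\mathbb E\|\sum_i\epsilon_i\tilde x_i\|\le C\sqrt n$.

### C.1 Proof of Theorem 3

Put $t=\tau^2/(48B)$ and $L=\ln(6B/\tau)$. Both labels occur, so $|b_0|\le B$. Theorem 1(ii) with $u=0$ gives $\gamma_K\ge A_K\tau/2$. By Theorem 1(i), the normalization of any minimum-norm network has the form (4), with $|\varepsilon|\le t$ and $\langle u,x_i\rangle\ge-L$ for all $i$.

The halfspace $\{\langle u,x\rangle<-L\}$ contains no sample point, and it has the same mass as $\{\langle u,x\rangle>L\}$. By the halfspace bound, used twice, the fraction of sample points with $\langle u,x_i\rangle>L$ is at most $C\sqrt{(d+\ln(2/\delta))/n}$. Every other sample point satisfies

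$$
y_i\big(b+g(x_i)\big)\ge\tfrac\tau2e^{-L}-t=3t .
$$

On the other hand, $yf(x)\le0$ implies $y(b+g(x))\le t$. Apply the second bound to $b+g$, with the ramp function that equals $1$ below $t$ and $0$ above $3t$. Its Lipschitz constant is $O(\tau^{-2})$. Because the ramp takes values in $[0,1]$, the usual form of that bound gives a deviation of at most $C\tau^{-2}/\sqrt n+C\sqrt{\ln(2/\delta)/n}$. Using failure probability $\delta/2$ in each bound completes the proof. ∎

### C.2 Proof of Theorem 4

**Part (i).** The first hidden layer computes the constant $\sigma(1)=1$ and the products $\chi_j\chi_{j+d/2}=\sigma(\chi_j+\chi_{j+d/2}-1)$. Every affine function of $s$ is then available as a pre-activation of the second layer. The B-spline

$$
\varphi(t)=\sum_{l=0}^{H+1}(-1)^l\binom{H+1}{l}\,\sigma\big((H+1)(t+\tfrac12)-l\big)
$$

is positive on $(-\frac12,\frac12)$ and zero elsewhere. Hence $y=\sum_{k=0}^{d/2}(-1)^k\varphi(s-k)/\varphi(0)$.

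This is a network of depth three with $O(d)$ neurons and weights of size $O(d)$, so $\gamma_3\ge d^{-C}$. A minimum-norm network is $1/\gamma_3$ times a normalized one, and its empirical hinge loss is zero. Apply the second uniform bound with $\psi(t)=\max(1-d^Ct,0)$ and $\delta=2^{-d}$. This covers every minimum-norm network, because the normalized class is closed under multiplication by numbers in $[0,1]$.

**Part (ii).** *The sample.* Halfspaces cut out at most $2^{d^2}$ subsets of the cube, and each label has probability at least $1/4$. Except with probability $(2^{d^2}+2)\,0.99^n\le2^{-d}$, the sample contains both labels and meets every halfspace of mass at least $0.01$. Assume that this event occurs.

For any unit vector $w$, the Paley–Zygmund inequality and symmetry give $\Pr[\langle w,x\rangle\ge1/(4\sqrt d)]\ge3/32$. The sample is therefore $r$-centred with $r=1/(4\sqrt d)$.

*The form of the minimizer.* On the cube, $\sigma(4\langle x_i,x\rangle-1+2/d)$ equals $(2/d)^H$ at $x=x_i$ and vanishes elsewhere. Take one such neuron for each distinct input. This gives a function in $\mathcal S$ with margin at least

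$$
2\tau:=n^{-1/2}\Big(\frac2{d\sqrt{5n}}\Big)^H\ge n^{-C}.
$$

If $K\ge C\ln n$ with $C$ large enough, then $K\ge K_0$, $r\ge D^{-1/10}$ and $D^{-\omega}\le\tau^2/(10^4B)$. Theorem 1(ii) gives $\gamma_K\ge\tau A_K>0$, so minimum-norm networks exist. By Theorem 1(i), each of them has the form

$$
f(x)=M\,e^{\langle u,x\rangle}\big(b+g(x)+\varepsilon(x)\big),\qquad 0<M\le1/\tau .
$$

With $L=\ln(3B/\tau)$, we have $\|u\|\le4\sqrt d\,L$, and no sample point lies in $\{\langle u,x\rangle<-L\}$. This halfspace has mass less than $0.01$. By symmetry, $\Pr[\langle u,x\rangle\le L]\ge0.99$.

*Correlation with the label.* Split $x=(x',x'')$ and $u=(u',u'')$ into halves, and let

$$
T=\big\{x:\ \lfloor\langle u',x'\rangle\rfloor+\lfloor\langle u'',x''\rangle\rfloor\le L\big\}.
$$

Then $\Pr[T]\ge0.99$, and $e^{\langle u,x\rangle}\le e^{L+2}\le23B/\tau$ on $T$. Grouping points by the value of $\lfloor\langle u',x'\rangle\rfloor$ partitions $T$ into at most $\|u\|+2$ product sets.

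As a matrix indexed by $(x',x'')$, the label is a Hadamard matrix of order $2^{d/2}$, with operator norm $2^{d/4}$. Every product function $h(x)=h_1(x')h_2(x'')$ therefore satisfies

$$
|\mathbb E[y\,h(x)]|\le2^{-d/4}\sup|h| .
\tag{11}
$$

Consider a neuron $\sigma(\langle w,\tilde x\rangle)$ with $\|w\|=1$. Round the contribution of $x'$ to $\langle w,\tilde x\rangle$ to a multiple of $2^{-d/8}$. This approximates the neuron within $C2^{-d/8}$ by a sum of at most $C2^{d/8}$ product functions, each bounded by $C$. The factor $e^{\langle u,x\rangle}$ is also a product function. By (11),

$$
\Big|\mathbb E\big[\mathbf 1_T\,y\,e^{\langle u,x\rangle}\sigma(\langle w,\tilde x\rangle)\big]\Big|\le\frac C\tau\,(\|u\|+2)\,2^{-d/8}.
$$

The constant $1$ is such a neuron. Moreover, $g$ is a combination of such neurons whose coefficients have absolute sum $\sum_j|v_j|\,\|U_j\|^H\le1$. Consequently

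$$
\big|\mathbb E[\mathbf 1_T\,yf(x)]\big|\le\frac{C}{\tau^2}(\|u\|+2)\,2^{-d/8}+\frac{23B}{\tau^2}D^{-\omega}\le n^C2^{-d/8}+0.01\le0.02,
$$

provided that $n\le e^{cd}$ with $c$ small enough and that $d\ge C$. Finally,

$$
\mathcal L(f)\ge\mathbb E\big[\mathbf 1_T\,(1-yf(x))\big]\ge0.99-0.02>0.9 .\qquad∎
$$
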